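# A short proof of the spectral norm limit for random inner-product kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a $p\times n$ matrix with i.i.d. entries and rows $X_i^T$, and let $K$ have zero diagonal and off-diagonal entries $n^{-1/2}k(X_i^TX_j/\sqrt n)$, where $p/n\to\gamma\in(0,\infty)$. Suppose that $k$ is a polynomial with Gaussian mean zero, and that the entries are symmetric, have unit variance and satisfy a moment growth condition. Fan and Montanari proved that, after an explicit matrix of rank at most two is subtracted, the norm of $K$ converges almost surely to the largest modulus in the support of the limiting spectral law. We give a short proof that uses no enumeration of walks and no comparison ensemble. It rests on an identity for conditional expectations and two completions of a square, and it locates both extreme eigenvalues. For Gaussian entries, it also gives the limits of both extreme eigenvalues of $K$ for every odd measurable $k$ of at most exponential growth.

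## 1. Introduction

Let $X\in\mathbb R^{p\times n}$ have i.i.d. entries with mean zero and variance one, and write $X_1,\dots,X_p\in\mathbb R^n$ for its rows. A function $k:\mathbb R\to\mathbb R$ determines the *random inner-product kernel matrix* $K\in\mathbb R^{p\times p}$ with entries

$$
K_{ij}=\frac1{\sqrt n}\,k\Big(\frac{X_i^TX_j}{\sqrt n}\Big)\quad(i\ne j),\qquad K_{ii}=0. \tag{1}
$$

This paper concerns the extreme eigenvalues of $K$ when $k$ is fixed and $p/n\to\gamma\in(0,\infty)$.

The model arises in covariance estimation and sparse principal components analysis, where one thresholds the entries of a sample covariance matrix [3, 7]. For $k(x)=x\mathbf 1\{|x|\ge c\}$, the matrix $K$ is the off-diagonal part of $XX^T/n$ thresholded at $c/\sqrt n$. Its norm is the noise level of the procedure when the population covariance is the identity.

For linear $k$, the limits of the extreme eigenvalues are classical [18, 1]. For nonlinear $k$ and Gaussian entries, Cheng and Singer [6] found the limiting spectral law $\mu$ and asked about the extreme eigenvalues. Do and Vu [8] extended the limit law to other entry distributions. Fan and Montanari [11] determined the limit of the norm in two settings:

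- polynomial $k$ and symmetric entries under a moment condition, after a correction of rank at most two;
- odd, continuously differentiable $k$ whose derivative grows at most exponentially, and Gaussian entries.

Their proof of the first result expands a trace of logarithmic order into labeled cycles. It maps these to the cycles of a deformed GUE matrix, bounds the fibers of the map, and applies the no-outlier theorem of [5]. The second result needs, in addition, a multiscale covering argument and weighted polynomial approximation.

Later work has treated the regime where $p$ grows like a power of $n$. The limit law was obtained in [16, 9], and Kogan, Nandy and Huang [14] obtained norm limits, again by counting labeled cycles. Kaushik, Romberg and Muthukumar [13] gave short proofs of general norm bounds by decoupling and the noncommutative Khintchine inequality. Bounds of that kind do not identify the exact limit.

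We prove both results of Fan and Montanari from one lemma. We estimate $\mathbb E[f^TKf]$ for random vectors $f$ whose coordinates are sums of functions of few rows. Such a vector barely changes when a typical row is integrated out, and this reduces the estimate to a second-moment calculation. The resulting bound is exactly the inverse of the Cauchy transform of $\mu$. The idea of testing a random matrix on random vectors of low degree was developed for Gaussian series by Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [2]; see Section 2.2.

Section 2 states the results and outlines the argument. Sections 3–5 treat polynomial $k$, with the main step in Section 4. Section 6 treats odd $k$ and Gaussian entries.

## 2. Main theorems and discussion

### 2.1. Background and statement of results

Throughout, $p=p(n)$ and $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$. Rows are indexed by $i,j$ and columns by $s$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For random scalars or vectors, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ and $\langle f,g\rangle=\mathbb E[f^Tg]$. Constants $C$ may change from line to line and never depend on $n$.

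**Assumption 2.1.** The entries $x_{is}$ of $X$ are i.i.d. with a fixed symmetric law of variance one. For some $\alpha>0$, they satisfy $\mathbb E|x_{is}|^m\le m^{\alpha m}$ for all integers $m\ge2$.

Let $\xi\sim\mathcal N(0,1)$, and let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, defined by $e^{\tau x-\tau^2/2}=\sum_d h_d(x)\tau^d/\sqrt{d!}$. For $k$ with $\mathbb Ek(\xi)=0$ and $\mathbb Ek(\xi)^2<\infty$, set

$$
a_d=\mathbb E[k(\xi)h_d(\xi)],\qquad a=a_1,\qquad \nu=\mathbb E[k(\xi)^2]=\sum_{d\ge1}a_d^2 .
$$

**Definition 2.2.** Let $\mu=\mu_{a,\nu,\gamma}$ be the compactly supported probability measure whose Cauchy transform $G(z)=\int(z-\lambda)^{-1}\mu(d\lambda)$ satisfies

$$
z=\frac1{G(z)}+\gamma(\nu-a^2)G(z)+\frac{\gamma a^2G(z)}{1-\gamma aG(z)},\qquad \operatorname{Im}z>0. \tag{2}
$$

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest points of its support, and put $\|\mu\|=\max(|\lambda_-|,|\lambda_+|)$.

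Existence and uniqueness are shown in [6]. Equation (2) is equation (1) of [11], written for the negative of the Stieltjes transform. We use the polynomial case of the known limit law.

**Theorem 2.3** ([6, Theorem 3.4], [8, Theorem 3]). *If Assumption 2.1 holds and $k$ is a polynomial with $\mathbb Ek(\xi)=0$, then the empirical spectral measure of $K$ converges weakly to $\mu$ almost surely.*

Define

$$
v(x)=\frac1{\sqrt n}\sum_{s=1}^n(x_s^2-1),\qquad V=(v(X_i))_{i\le p},\qquad \tilde R=\frac{a_2}{n\sqrt2}\big(V\mathbf 1^T+\mathbf 1V^T\big),
$$

where $\mathbf 1\in\mathbb R^p$ is the all-ones vector. Our first theorem contains Theorem 2.6 and Corollary 2.8 of [11].

**Theorem 2.4.** *Suppose that Assumption 2.1 holds and $k=\sum_{d=1}^Da_dh_d$. Write $K=\tilde K+\tilde R$. Then almost surely:*

1. *$\lambda_{\max}(\tilde K)\to\lambda_+$ and $\lambda_{\min}(\tilde K)\to\lambda_-$. In particular, $\|\tilde K\|\to\|\mu\|$.*
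2. *$\tilde R$ has rank at most two, and its two possibly nonzero eigenvalues converge to $\pm a_2\gamma\sqrt{(\mathbb Ex_{11}^4-1)/2}$.*

The second theorem contains Theorem 2.10 of [11], since an exponential bound on $k'$ implies one on $k$.

**Theorem 2.5.** *Suppose that the entries of $X$ are i.i.d. $\mathcal N(0,1)$, and that $k$ is odd and Borel measurable with $|k(x)|\le Ce^{C|x|}$. Then almost surely $\lambda_{\max}(K)\to\lambda_+$ and $\lambda_{\min}(K)\to\lambda_-$. In particular, $\|K\|\to\|\mu\|$.*

### 2.2. Discussion

The difficulty in these theorems is to exclude eigenvalues beyond $[\lambda_-,\lambda_+]$. For this we use only standard tools, chiefly Burkholder's inequality and, in Section 6, a bound on the norm of a Gaussian matrix. As in [11], Theorem 2.3 supplies the easy direction, that eigenvalues reach the edges.

The statements go beyond [11] in that both edges are located and Theorem 2.5 needs no smoothness, so it covers hard thresholding. We do not address the conjectures in [11] on gaps in the support and on outlier locations. Nor do we reprove the non-asymptotic tail bound in the revised version of that paper.

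Several ideas come from earlier work.

- The splitting of $K$ into a multilinear part, $\tilde R$ and a remainder is from [11]. So is the plan of reaching general odd $k$ through polynomials.
- The closest precedent for Section 4 is [2]. There a Gaussian series is viewed as a multiplication operator on low-degree polynomials and split into creation and annihilation parts. The errors are controlled by the number operator, and sharp bounds take the form of Lehner's variational formula [15].
- We replace that Gaussian structure by the decomposition of Hoeffding [12] and Efron and Stein [10] over whole rows. This accommodates nonlinear kernels and non-Gaussian entries.
- The Gram matrix $\Gamma_\kappa$ below corresponds to the correlation kernel matrix of [13].

### 2.3. Outline of proof

(1) A generating function identifies the multilinear part $Q=aL+N$ of $K$. Here $L$ is the off-diagonal part of $XX^T/n$, and $N$ collects the degrees $d\ge2$.

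(2) Let $\Pi$ project each coordinate $f_i$ of a random vector onto the functions linear in $X_i$. For $\gamma at<1$ and vectors $f$ built from few rows, we show that, up to $o(1)$,

$$
\begin{aligned}
t\langle f,aLf\rangle&\le\|\Pi f\|_2^2+\frac{\gamma a^2t^2}{1-\gamma at}\|f\|_2^2,\\
t\langle f,Nf\rangle&\le\|f-\Pi f\|_2^2+\gamma(\nu-a^2)t^2\|f\|_2^2 .
\end{aligned}
$$

With $t=G(z)$, equation (2) shows that the right sides add up to $tz\|f\|_2^2$. Applying this along a power iteration confines the spectrum of $Q$.

(3) The fourth moment of the remainder shows that $\|\tilde K-Q\|\to0$.

## 3. Multilinear expansion of Hermite polynomials

Assumption 2.1 is in force from now on. The letters $x,y$ denote points of $\mathbb R^n$. Inside an expectation or an $L^q$ norm they are independent copies of $X_1$. For $J\subset\{1,\dots,n\}$ let $x^J=\prod_{s\in J}x_s$. These functions are orthonormal. For a polynomial $Y$ in the entries, of degree bounded in $n$, we write $Y=O_2(b_n)$ if $\|Y\|_2\le Cb_n$.

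**Proposition 3.1.** *Let*

$$
\varphi_d=\sqrt{\frac{d!}{n^d}}\sum_{|J|=d}x^Jy^J,\qquad \eta=\frac1n\sum_{s=1}^n(x_s^2y_s^2-1).
$$

*Then $h_1(x^Ty/\sqrt n)=\varphi_1$, and for each fixed $d\ge2$,*

$$
h_d\Big(\frac{x^Ty}{\sqrt n}\Big)=\varphi_d+\frac{\sqrt{d(d-1)}}2\,\eta\,\varphi_{d-2}+O_2(n^{-1}).
$$

The proof is at the end of the section. We first introduce notation and two estimates used throughout.

**Definition 3.2.** A *two-point kernel* is a symmetric measurable function $\kappa=\kappa_n$ on $\mathbb R^n\times\mathbb R^n$ with $\|\kappa(x,y)\|_q\le(nq)^C$ for all $q\ge2$. We associate with it:

- the $p\times p$ matrix $M_\kappa$ with zero diagonal and off-diagonal entries $\kappa_{ij}=\kappa(X_i,X_j)$;
- the integral operator $(T_\kappa g)(x)=\mathbb E_y[\kappa(x,y)g(y)]$ on $L^2$ of the law of $X_1$, whose Hilbert–Schmidt norm is $\|\kappa\|_2$;
- the $p\times p$ Gram matrix $\Gamma_\kappa$ with entries $\mathbb E_y[\kappa(X_i,y)\kappa(X_j,y)]$, diagonal included.

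**Definition 3.3.** For $k$ as in Theorem 2.4, let $\kappa_L=x^Ty/n$ and

$$
\kappa_N=\frac1{\sqrt n}\sum_{d=2}^Da_d\varphi_d=\sum_{2\le|J|\le D}c_Jx^Jy^J,\qquad c_J=a_d\sqrt{d!}\,n^{-(d+1)/2}\ \text{ for }|J|=d.
$$

Set $L=M_{\kappa_L}$, $N=M_{\kappa_N}$ and $Q=aL+N$.

The next lemma is a standard form of hypercontractivity. It shows in particular that all polynomial kernels below satisfy the moment condition in Definition 3.2.

**Lemma 3.4.** *For each $d$ there is $C_d$, depending only on $d$ and the law of $x_{11}$, such that every polynomial $Y$ of degree at most $d$ in the entries satisfies $\|Y\|_q\le q^{C_d}\|Y\|_2$ for all $q\ge2$.*

*Proof.* We induct on $d$, the case $d=0$ being trivial. List the entries as $\zeta_1,\zeta_2,\dots$, and let $\pi_0=1,\pi_1,\dots$ be the orthonormal polynomials of their law (finitely many if the support is finite). Expand $Y$ in products of these, and group terms by the last variable they contain:

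$$
Y-\mathbb EY=\sum_lZ_l,\qquad Z_l=\sum_{1\le m\le d}\pi_m(\zeta_l)Y_{l,m}.
$$

Here $Y_{l,m}$ is a polynomial in $\zeta_1,\dots,\zeta_{l-1}$ of degree less than $d$. The $Z_l$ are martingale differences, so Burkholder's inequality [4] gives $\|\sum Z_l\|_q\le(q-1)\|(\sum Z_l^2)^{1/2}\|_q$. By Assumption 2.1, $\|\pi_m(\zeta_l)\|_q\le q^C$ for $m\le d$. Minkowski's inequality, independence and the induction hypothesis now give

$$
\|Y-\mathbb EY\|_q^2\le q^2\sum_l\|Z_l\|_q^2\le q^C\sum_{l,m}\|Y_{l,m}\|_q^2\le q^{C'}\sum_{l,m}\|Y_{l,m}\|_2^2=q^{C'}\operatorname{Var}Y.\qquad\square
$$

Say that an event holds *with overwhelming probability* (w.o.p.) if, for some $c>0$ and all large $n$, it fails with probability at most $\exp(-n^c)$. Such events survive union bounds over rows or pairs of rows. By the Borel–Cantelli lemma, they hold almost surely for all large $n$.

Lemma 3.4 has two consequences. First, $O_2(b_n)\,O_2(b_n')=O_2(b_nb_n')$ by the Cauchy–Schwarz inequality. Second, Markov's inequality with $q$ a small power of $n$ shows that for each $\delta>0$,

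$$
Y=O_2(b_n)\quad\Longrightarrow\quad|Y|\le n^\delta b_n\ \text{ w.o.p.} \tag{3}
$$

For instance, w.o.p., for all $i\ne j$,

$$
\big||X_i|^2/n-1\big|\le n^{-2/5},\qquad |X_i^TX_j|/n\le n^{-2/5}. \tag{4}
$$

**Lemma 3.5.** *Let $w$ be a polynomial two-point kernel of bounded degree, with $\|w\|_2=O(b_n)$ and $\|T_w\|=O(n^{-1/2}b_n)$. Then $\|M_w\|\le n^{4/5}b_n$ w.o.p.*

*Proof.* In the expansion of $\mathbb E\operatorname{Tr}M_w^4$, a term with four distinct indices equals $\operatorname{Tr}T_w^4\le\|T_w\|^2\|w\|_2^2=O(b_n^4/n)$. Each of the $O(n^3)$ other terms is at most $\|w\|_4^4=O(b_n^4)$. Thus $\mathbb E\operatorname{Tr}M_w^4=O(n^3b_n^4)$. By Lemma 3.4,

$$
\|\operatorname{Tr}M_w^4\|_2\le\sum_{i,j}\|(M_w^2)_{ij}\|_4^2\le C\sum_{i,j}\|(M_w^2)_{ij}\|_2^2=C\,\mathbb E\operatorname{Tr}M_w^4 .
$$

Apply (3) to $\operatorname{Tr}M_w^4$ with $\delta=1/5$. $\square$

*Proof of Proposition 3.1.* Put $P_m=n^{-m/2}\sum_s(x_sy_s)^m$. As formal power series in $\tau$,

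$$
\sum_{d\ge0}\frac{\varphi_d\,\tau^d}{\sqrt{d!}}=\prod_{s=1}^n\Big(1+\frac{\tau x_sy_s}{\sqrt n}\Big)=\exp\Big(\tau P_1-\frac{\tau^2}2(1+\eta)+\sum_{m\ge3}\frac{(-1)^{m-1}}m\tau^mP_m\Big).
$$

We have $P_1=O_2(1)$ and $\eta=O_2(n^{-1/2})$. Also $P_m=O_2(n^{-1})$ for each $m\ge3$. For $m=3$ this holds because the summands are independent and centered, and for $m\ge4$ it follows from the triangle inequality.

Hence, up to $O_2(n^{-1})$ in each coefficient, the series equals $e^{\tau P_1-\tau^2/2}(1-\eta\tau^2/2)$. For $d\ge2$ this says

$$
\varphi_d=h_d(P_1)-\tfrac12\sqrt{d(d-1)}\,\eta\,h_{d-2}(P_1)+O_2(n^{-1}),
$$

while $\varphi_d=h_d(P_1)$ for $d\le1$. In particular $h_{d-2}(P_1)=\varphi_{d-2}+O_2(n^{-1/2})$. Substituting this in the middle term proves the claim. $\square$

## 4. Bounding the multilinear term $Q$

The goal of this section is the following bound.

**Proposition 4.1.** *Almost surely, $\limsup\lambda_{\max}(Q)\le\lambda_+$ and $\liminf\lambda_{\min}(Q)\ge\lambda_-$.*

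**Definition 4.2.** Let $\ell=\lceil(\log n)^2\rceil$. A *test vector* is a function $f=f(X)\in\mathbb R^p$ such that $\|f\|_2\le1$, $\|f\|_4\le\exp((\log n)^4)$, and each $f_i$ is a finite sum of square-integrable functions, each depending on at most $2\ell$ rows.

All $o(1)$ terms below are deterministic and uniform over test vectors.

Let $\mathbb E_j$ denote integration over $X_j$ with the other rows fixed, and let $\Delta_j=\mathrm{Id}-\mathbb E_j$. The $\Delta_j$ are commuting orthogonal projections on $L^2$. A function of at most $2\ell$ rows is annihilated by all but $2\ell$ of them. It therefore lies in the spectral subspace of $\sum_j\Delta_j$ for $[0,2\ell]$, and so does any sum of such functions. Thus every test vector satisfies

$$
\sum_{i,j}\|\Delta_jf_i\|_2^2\le2\ell\,\|f\|_2^2\le2\ell. \tag{5}
$$

The bound on $\|f\|_4$ lets us ignore rare events. Suppose that $Y\ge0$, $\|Y\|_4\le n^C$, and $Y\le b$ w.o.p. If $\|g\|_4\le2\exp((\log n)^4)$, then Hölder's inequality gives

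$$
\mathbb E[Y|g|^2]\le b\|g\|_2^2+\|Y\|_4\,\mathbb P[Y>b]^{1/4}\|g\|_4^2=b\|g\|_2^2+O(n^{-3}). \tag{6}
$$

We first show that test vectors detect the spectrum.

**Lemma 4.3.** *Let $\kappa$ be a two-point kernel, and let $z_-<z_+$ be constants. Suppose that all test vectors satisfy*

$$
z_-\|f\|_2^2-o(1)\le\langle f,M_\kappa f\rangle\le z_+\|f\|_2^2+o(1).
$$

*Then almost surely $\limsup\lambda_{\max}(M_\kappa)\le z_+$ and $\liminf\lambda_{\min}(M_\kappa)\ge z_-$.*

*Proof.* Let $H=(2M_\kappa-(z_++z_-)\mathrm{Id})/(z_+-z_-)$. Then $|\langle f,Hf\rangle|\le\|f\|_2^2+\delta_n$ for all test vectors, where $\delta_n\to0$.

Fix a coordinate vector $e_i$. For $0\le l\le\ell$, put $f^{(l)}=H^le_i$ and $m_l=\max(1,\|f^{(l)}\|_2^2)$. The coordinates of $f^{(l)}$ are sums of functions of at most $2\ell$ rows. Bounding $\|H\|$ by the sum of the absolute values of its entries gives

$$
\|f^{(l)}\|_4\le(\mathbb E\|H\|^{4l})^{1/4}\le(n\ell)^{C\ell}=\exp\big(O((\log n)^3)\big).
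$$

So for $l<\ell$ and $m=\max(m_l,m_{l+1})$, both $g_\pm=(f^{(l)}\pm f^{(l+1)})/(2\sqrt m)$ are test vectors when $n$ is large. Therefore

$$
\frac{\|f^{(l+1)}\|_2^2}m=\langle g_+,Hg_+\rangle-\langle g_-,Hg_-\rangle\le\frac{\|f^{(l)}\|_2^2+\|f^{(l+1)}\|_2^2}{2m}+2\delta_n .
$$

This gives $m_{l+1}\le m_l+4\delta_nm$, and hence $m_{l+1}\le m_l/(1-4\delta_n)$. Iterating from $m_0=1$ and summing over $i$, we get $\mathbb E\operatorname{Tr}H^{2\ell}\le p(1-4\delta_n)^{-\ell}$. For each $\varepsilon>0$ and large $n$,

$$
\mathbb P[\|H\|>1+\varepsilon]\le p(1-4\delta_n)^{-\ell}(1+\varepsilon)^{-2\ell}\le n^{-2}.
$$

The Borel–Cantelli lemma completes the proof. $\square$

The next lemma is the main step.

**Lemma 4.4.** *Let $\kappa$ be a two-point kernel with $|\kappa_{12}|\le n^{-1/4}$ w.o.p. For a test vector $f$, define*

$$
(Af)_i=\sum_{j\ne i}\kappa_{ij}\,\mathbb E_if_j,\qquad B(f)=\sum_{i\ne j}\mathbb E\big[\kappa_{ij}(\mathbb E_jf_i)(\mathbb E_if_j)\big].
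$$

*Then:*

(a) $\langle f,M_\kappa f\rangle=2\langle f,Af\rangle-B(f)+o(1)$.

(b) $|B(f)|\le p\|T_\kappa\|\,\|f\|_2^2$.

(c) *If $p\|\Gamma_\kappa\|\le\sigma^2+o(1)$ w.o.p. for a constant $\sigma$, then $\|Af\|_2^2\le\sigma^2\|f\|_2^2+o(1)$.*

*Proof.* (a) Multiply the identity

$$
f_if_j=f_i(\mathbb E_if_j)+(\mathbb E_jf_i)f_j-(\mathbb E_jf_i)(\mathbb E_if_j)+(\Delta_jf_i)(\Delta_if_j)
$$

by $\kappa_{ij}$, sum over $i\ne j$, and take expectations. Since $\kappa$ is symmetric, the first three terms give $2\langle f,Af\rangle-B(f)$. By $2|uv|\le u^2+v^2$, (6) and (5), the last contributes at most

$$
\sum_{i\ne j}\mathbb E\big[|\kappa_{ij}|(\Delta_jf_i)^2\big]\le2\ell n^{-1/4}+O(p^2n^{-3})=o(1).
$$

(b) Fix all rows except $X_i$ and $X_j$. Then $\mathbb E_jf_i$ is a function of $X_i$ alone and $\mathbb E_if_j$ is a function of $X_j$ alone. So the $(i,j)$ term of $B(f)$ is at most $\|T_\kappa\|\|f_i\|_2\|f_j\|_2$ in absolute value. Sum over $i,j$ and use the Cauchy–Schwarz inequality.

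(c) Let $\Gamma^{(i)}$ be $\Gamma_\kappa$ with row and column $i$ deleted. Neither $\Gamma^{(i)}$ nor $\mathbb E_if$ depends on $X_i$, so

$$
\mathbb E_i(Af)_i^2=\sum_{j,j'\ne i}\Gamma^{(i)}_{jj'}(\mathbb E_if_j)(\mathbb E_if_{j'})\le\|\Gamma^{(i)}\|\,\mathbb E_i|f|^2\le\mathbb E_i\big[\|\Gamma_\kappa\|\,|f|^2\big].
$$

Thus $\|Af\|_2^2\le\mathbb E[p\|\Gamma_\kappa\||f|^2]$. We may apply (6), since $\|\Gamma_\kappa\|\le\operatorname{Tr}\Gamma_\kappa$ and $\|\operatorname{Tr}\Gamma_\kappa\|_4\le p\|\kappa\|_8^2$. $\square$

Both $\kappa_L$ and $\kappa_N$ are $O_2(n^{-1/2})$, so by (3) the lemma applies to each. Define

$$
u_i=\mathbb E_i[X_if_i]\in\mathbb R^n,\qquad(\Pi f)_i=X_i^Tu_i .
$$

The coordinates of $X_i$ are orthonormal and $u_i$ does not depend on $X_i$. Hence $\Pi$ is an orthogonal projection for $\langle\cdot,\cdot\rangle$, and $\|\Pi f\|_2^2=\sum_i\|u_i\|_2^2$.

**Lemma 4.5.** *For each fixed real $\theta$ with $\gamma\theta<1$, all test vectors satisfy*

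$$
\theta\langle f,Lf\rangle\le\|\Pi f\|_2^2+\frac{\gamma\theta^2}{1-\gamma\theta}\|f\|_2^2+o(1).
$$

*Proof.* Put $u=n^{-1/2}\sum_iu_i$ and $g=n^{-1/2}\sum_jX_jf_j$. By the Cauchy–Schwarz inequality, $\|u\|_2^2\le(p/n)\|\Pi f\|_2^2$. For $i\ne j$, integrating over $X_i$, and then over both $X_i$ and $X_j$, gives

$$
\begin{aligned}
\mathbb E[X_i^TX_j\,f_i\,\mathbb E_if_j]&=\mathbb E[u_i^TX_j\,\mathbb E_if_j]=\langle u_i,X_jf_j\rangle,\\
\mathbb E[X_i^TX_j(\mathbb E_jf_i)(\mathbb E_if_j)]&=\langle\mathbb E_ju_i,\mathbb E_iu_j\rangle=\langle u_i,u_j\rangle.
\end{aligned}
$$

For $i=j$, the rightmost expressions both equal $\|u_i\|_2^2$. So for the kernel $\kappa_L$,

$$
\langle f,Af\rangle=\langle u,g\rangle-\tfrac1n\|\Pi f\|_2^2,\qquad B(f)=\|u\|_2^2-\tfrac1n\|\Pi f\|_2^2 .
$$

Lemma 4.4(a) now yields

$$
\langle f,Lf\rangle=2\langle u,g\rangle-\|u\|_2^2+o(1)=\|g\|_2^2-\|g-u\|_2^2+o(1). \tag{7}
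$$

On the other hand, by the definition of $L$, (4) and (6),

$$
\langle f,Lf\rangle=\|g\|_2^2-\frac1n\sum_i\mathbb E\big[|X_i|^2f_i^2\big]=\|g\|_2^2-\|f\|_2^2+o(1).
$$

Comparing the two shows that $\|g-u\|_2^2=\|f\|_2^2+o(1)$. With $c=\gamma^{-1}-\theta>0$, the first equality in (7) gives

$$
\theta\langle f,Lf\rangle=\theta\|u\|_2^2+2\theta\langle u,g-u\rangle+o(1)\le(\theta+c)\|u\|_2^2+\frac{\theta^2}c\|g-u\|_2^2+o(1).
$$

Finally, $(\theta+c)\|u\|_2^2=\|u\|_2^2/\gamma\le\|\Pi f\|_2^2+o(1)$ and $\theta^2/c=\gamma\theta^2/(1-\gamma\theta)$. $\square$

**Lemma 4.6.** *For each fixed real $t$, all test vectors satisfy*

$$
t\langle f,Nf\rangle\le\|f-\Pi f\|_2^2+\gamma(\nu-a^2)t^2\|f\|_2^2+o(1).
$$

*Proof.* We apply Lemma 4.4 to $\kappa_N$. Since the $x^J$ are orthonormal, $\|T_{\kappa_N}\|=\max_J|c_J|=O(n^{-3/2})$. Hence $B(f)=o(1)$.

The entries of $\Gamma_{\kappa_N}$ are $w(X_i,X_j)$, where $w=\sum_Jc_J^2x^Jy^J$. We have $\|w\|_2\le\max_J|c_J|\,\|\kappa_N\|_2=O(n^{-2})$ and $\|T_w\|=O(n^{-3})$. By Lemma 3.5, the off-diagonal part of $\Gamma_{\kappa_N}$ has norm at most $n^{-6/5}$ w.o.p. On the diagonal, (4) gives w.o.p.

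$$
0\le n\,w(X_i,X_i)\le\sum_{d=2}^Da_d^2\Big(\frac{|X_i|^2}n\Big)^d=\nu-a^2+o(1).
$$

So Lemma 4.4(c) applies with $\sigma^2=\gamma(\nu-a^2)$.

Each $x^J$ with $|J|\ge2$ is orthogonal to the coordinates of $x$. Thus $\mathbb E_i[X_i\kappa_N(X_i,X_j)]=0$ for $j\ne i$, which means that $\Pi Af=0$. Therefore

$$
t\langle f,Nf\rangle=2t\langle f-\Pi f,Af\rangle+o(1)\le\|f-\Pi f\|_2^2+t^2\|Af\|_2^2+o(1),
$$

and the claim follows from Lemma 4.4(c). $\square$

*Proof of Proposition 4.1.* On the half-lines $z>\lambda_+$ and $z<\lambda_-$, the function $G$ is real and continuous. It is positive on the first, negative on the second, and tends to zero at infinity.

It never satisfies $\gamma aG(z)=1$ there. Otherwise the right side of (2) would be unbounded as $z$ is approached from the upper half-plane. Hence $\gamma aG(z)<1$ on both half-lines, and (2) holds on them by continuity.

Fix such a $z$ and take $t=G(z)$. Add Lemma 4.5, with $\theta=at$, to Lemma 4.6. Since $\|\Pi f\|_2^2+\|f-\Pi f\|_2^2=\|f\|_2^2$,

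$$
t\langle f,Qf\rangle\le\Big(1+\gamma(\nu-a^2)t^2+\frac{\gamma a^2t^2}{1-\gamma at}\Big)\|f\|_2^2+o(1)=tz\|f\|_2^2+o(1).
$$

Divide by $t$, whose sign depends on the half-line. This verifies the hypothesis of Lemma 4.3 for any $z_+>\lambda_+$ and $z_-<\lambda_-$. Let $z_\pm\to\lambda_\pm$ along sequences. $\square$

## 5. Controlling the remainder

**Lemma 5.1.** *In the setting of Theorem 2.4, $\|\tilde K-Q\|\to0$ almost surely.*

*Proof.* Observe that

$$
\eta=\frac{v(x)+v(y)}{\sqrt n}+\frac1n\sum_s(x_s^2-1)(y_s^2-1).
$$

Insert this into the case $d=2$ of Proposition 3.1, where the first summand produces the off-diagonal entries of $\tilde R$. We obtain $\tilde K-Q=M_w-\operatorname{diag}(\tilde R)$ with $w=w_1+w_2+w_3$, where

$$
w_1=\frac{a_2}{\sqrt2\,n^{3/2}}\sum_s(x_s^2-1)(y_s^2-1),\qquad
w_2=\frac1{2\sqrt n}\sum_{d=3}^Da_d\sqrt{d(d-1)}\,\eta\,\varphi_{d-2},
$$

and $w_3=O_2(n^{-3/2})$. The diagonal entries of $\tilde R$ are $O_2(n^{-1})$, so $\|\operatorname{diag}(\tilde R)\|\to0$ almost surely by (3). Also $\|w\|_2=O(n^{-1})$. By Lemma 3.5 with $b_n=n^{-1}$, it remains to show that $\|T_w\|=O(n^{-3/2})$.

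For $w_1$, this holds because the functions $x_s^2-1$ are orthogonal and have bounded norms. For $w_3$, use the Hilbert–Schmidt norm.

For $w_2$, let $\mathcal H_J$ be the space of square-integrable functions that are odd in each coordinate in $J$ and even in each other coordinate. The entries are symmetric, so $L^2$ is the orthogonal sum of these spaces. Since $\eta$ is even in every coordinate of $x$ and of $y$, the operator with kernel $\eta\,x^Jy^J$ maps $\mathcal H_J$ into itself and vanishes on the other summands. Thus, for fixed $m\ge1$,

$$
\|T_{\eta\varphi_m}\|\le\sqrt{m!}\,n^{-m/2}\max_{|J|=m}\|\eta\,x^Jy^J\|_2=O(n^{-(m+1)/2})=O(n^{-1}).
$$

This gives $\|T_{w_2}\|=O(n^{-3/2})$. $\square$

*Proof of Theorem 2.4.* By Proposition 4.1 and Lemma 5.1, almost surely $\limsup\lambda_{\max}(\tilde K)\le\lambda_+$ and $\liminf\lambda_{\min}(\tilde K)\ge\lambda_-$.

Since $\tilde R$ has rank at most two, eigenvalue interlacing and Theorem 2.3 show that the empirical spectral measure of $\tilde K$ converges to $\mu$ almost surely. Every neighborhood of $\lambda_+$ or $\lambda_-$ has positive $\mu$-measure, so it eventually contains an eigenvalue of $\tilde K$. This proves (1).

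The two possibly nonzero eigenvalues of $\tilde R$ are $a_2(\mathbf 1^TV\pm\sqrt p\,|V|)/(n\sqrt2)$. The coordinates of $V$ are i.i.d. and centered, with variance $\mathbb Ex_{11}^4-1$ and bounded fourth moment. So $\mathbf 1^TV/n$ and $|V|^2/p-(\mathbb Ex_{11}^4-1)$ are both $O_2(n^{-1/2})$. By (3) they tend to zero almost surely, which proves (2). $\square$

## 6. Extension to odd measurable kernel functions for Gaussian entries

In this section the entries of $X$ are standard Gaussian, and $K_r$ denotes the matrix (1) built from a function $r$. Theorem 2.5 follows from the next bound.

**Proposition 6.1.** *There is a constant $C_\gamma$, depending only on $\gamma$, such that every odd Borel function $r$ with $|r(x)|\le Ce^{C|x|}$ satisfies*

$$
\limsup\|K_r\|\le C_\gamma\|r(\xi)\|_2\quad\text{almost surely.}
$$

*Proof of Theorem 2.5.* For any $\varepsilon>0$ there is an odd polynomial $k_\varepsilon$ with the same parameters $a$ and $\nu$ as $k$, and with $\|k(\xi)-k_\varepsilon(\xi)\|_2\le\varepsilon$. If $\nu=a^2$, take $k_\varepsilon(x)=ax$. Otherwise, truncate the Hermite series of $k$ at a large degree, and rescale its nonlinear part to have norm $\sqrt{\nu-a^2}$.

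For $k_\varepsilon$ we have $\tilde R=0$, so by Theorem 2.4 the extreme eigenvalues of $K_{k_\varepsilon}$ converge to $\lambda_\pm$. Proposition 6.1 gives $\limsup\|K-K_{k_\varepsilon}\|\le C_\gamma\varepsilon$. Apply Weyl's inequality and let $\varepsilon\to0$ along a sequence. $\square$

*Proof of Proposition 6.1.* Fix $\varepsilon>\|r(\xi)\|_2$. We truncate $r$, bound the Gram matrix, and apply Lemmas 4.4 and 4.3.

*Truncation.* Let $S=X_1^TX_2/\sqrt n$. For $\theta^2\le n/2$ we have $\mathbb Ee^{\theta S}=(1-\theta^2/n)^{-n/2}\le e^{\theta^2}$. With $\tau=(\log n)^{2/3}$, this gives $\mathbb P[|S|>\tau]\le2e^{-\tau^2/4}$, which is smaller than any power of $1/n$. Set

$$
r_n=r\,\mathbf 1_{[-\tau,\tau]},\qquad\kappa(x,y)=n^{-1/2}r_n(x^Ty/\sqrt n).
$$

Almost surely, $K_r=M_\kappa$ for all large $n$. Moreover, $|\kappa|\le n^{-1/4}$ everywhere once $n$ is large.

*The Gram matrix.* Put

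$$
s_i=\frac{|X_i|}{\sqrt n},\qquad\rho_{ij}=\frac{X_i^TX_j}{|X_i||X_j|},\qquad\beta_{d,i}=\mathbb E_\xi[r_n(s_i\xi)h_d(\xi)].
$$

Since $r_n$ is odd, $\beta_{d,i}=0$ for even $d$. Standard normal variables $\xi,\xi'$ that are jointly Gaussian with correlation $\rho$ satisfy $\mathbb E[h_d(\xi)h_{d'}(\xi')]=\rho^d\mathbf 1\{d=d'\}$. Therefore

$$
n(\Gamma_\kappa)_{ij}=\beta_{1,i}\beta_{1,j}\rho_{ij}+\sum_{d\ge3}\beta_{d,i}\beta_{d,j}\rho_{ij}^d. \tag{8}
$$

Work on the event that (4) holds and $\|X\|\le\sqrt p+2\sqrt n$. The latter fails with probability at most $2e^{-n/2}$ [17, Corollary 5.35], so this event holds w.o.p. The map $s\mapsto\mathbb E\,r(s\xi)^2$ is continuous on $(0,\infty)$, by dominated convergence applied to the $\mathcal N(0,s^2)$ density. Hence, for large $n$ and all $i$,

$$
\sum_d\beta_{d,i}^2\le\mathbb E_\xi\,r(s_i\xi)^2\le\varepsilon^2 .
$$

The first term of (8) is the $(i,j)$ entry of $\Lambda XX^T\Lambda/n$, where $\Lambda=\operatorname{diag}(\beta_{1,i}/s_i)$. This matrix has norm at most $(2+\sqrt\gamma)^2\varepsilon^2+o(1)$. The second term is at most $\varepsilon^2$ on the diagonal, and at most $\varepsilon^2|\rho_{ij}|^3=O(n^{-6/5})$ in absolute value off it. So its matrix has norm at most $\varepsilon^2+o(1)$. We conclude that

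$$
p\|\Gamma_\kappa\|\le\sigma^2+o(1)\ \text{ w.o.p.},\qquad\sigma^2=\gamma\big(1+(2+\sqrt\gamma)^2\big)\varepsilon^2 .
$$

*Conclusion.* The operator $\sum_j\kappa(\cdot,X_j)\otimes\kappa(\cdot,X_j)$ on $L^2$ has norm $\|\Gamma_\kappa\|$ and expectation $pT_\kappa^2$. By Jensen's inequality and the boundedness of $\kappa$,

$$
(p\|T_\kappa\|)^2\le\mathbb E\big[p\|\Gamma_\kappa\|\big]\le\sigma^2+o(1).
$$

The three parts of Lemma 4.4 now give, for all test vectors,

$$
|\langle f,M_\kappa f\rangle|\le2\|f\|_2\|Af\|_2+|B(f)|+o(1)\le3\sigma\|f\|_2^2+o(1).
$$

By Lemma 4.3, $\limsup\|M_\kappa\|\le3\sigma$ almost surely. Let $\varepsilon$ decrease to $\|r(\xi)\|_2$ along a sequence. $\square$
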